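# Infinite-Horizon Safety Verification of Output Feedback Controllers Without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded state feedback for a nonlinear system in normal form is implemented through a high-gain observer with parameter $\epsilon$. We determine what is recovered over an infinite horizon when the feedback is not assumed to stabilise anything. The model is exact and globally Lipschitz, and the output is noise-free. Each output feedback trajectory then shadows a state feedback trajectory for all time, through a homeomorphism of initial states. For plants with Lipschitz derivatives and saturated linearising feedback, the volume of the safety-invariant set of a regular compact safe set changes by $O(\epsilon\ln(1/\epsilon))$. This rate is sharp. It also holds, uniformly, for the probabilities of all untimed temporal specifications over regular predicates, given a Lipschitz initial density of compact support. The same is true for feedback whose derivative has a concave modulus of continuity $\omega$ with $\int_0^1\omega(r)^2\ln(1/r)\,dr/r<\infty$. For every other concave modulus there is a double integrator example in which 99% of the safe set is safe under state feedback, while only a null set is safe under output feedback for every small $\epsilon$.

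## I. Introduction

A controller is usually verified as if the state were measured, and is then implemented with an estimate. For stabilising controllers, high-gain observers justify this practice. Many safe controllers, however, stabilise nothing. They may produce neutral oscillations, continua of equilibria, several attractors or chaotic motion. An error committed while the observer converges is then never forgotten.

Saturation protects the plant from observer peaking [2], and leads to the recovery of stability and of trajectories when the state feedback stabilises a point or a compact set [3], [4]. Lesser and Abate [1] turned this into a verification method. They bound the distance between state and output feedback trajectories by a quantity of order $e^{LT}\epsilon\ln(1/\epsilon)$ on $[0,T]$, with no stability assumption, and shrink the safe set accordingly. For $T=\infty$ they require a stabilising feedback, and they propose temporal logic specifications as an extension.

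Other infinite-horizon results use different hypotheses. Barrier function methods redesign the feedback to tolerate estimation errors [5], [6], and the separation principle of [7] assumes contraction. Almost global convergence passes through cascades with bounded trajectories when the chain recurrent points are hyperbolic equilibria [8]. That result needs no separation of time scales.

We ask what the unmodified controller of [1] preserves over an infinite horizon with no hypothesis on the long-term dynamics. Individual initial states can lose their safety (Section IV), so we study the volume of the safe ones. *The contributions are a) a homeomorphism that matches output and state feedback trajectories for all time, b) the recovery of safe volume, and of the probabilities of all untimed specifications, at the sharp rate $\epsilon\ln(1/\epsilon)$ under Assumptions 1–3 below, and c) the exact modulus of continuity of the derivative of the feedback at which this recovery breaks down.* We know of no earlier result of type b) or c).

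Several ideas come from dynamical systems. The homeomorphism is an asymptotic phase map, as in [9]. Its absolute continuity is analogous to that of stable foliations [10], which can fail for $C^1$ systems [11]. The usual minimal hypothesis for such distortion estimates is Dini's condition (see [12]), which is sharp in the related Livšic theorem [13]. Our threshold is strictly weaker than Dini's. It rests on the square-summability mechanism of Kakutani [14] and Carleson [15]. Specific to observers is the fact that peaking, although unbounded as $\epsilon\to0$, compresses volume only at a bounded rate.

## II. Background

### A. Systems in Normal Form

Consider
$$\dot x=Ax+B[b(x)+a(x)u],\qquad y=x_1,\tag{1}$$
where $x\in\mathbb R^n$, $Ax=(x_2,\dots,x_n,0)^T$ and $B=(0,\dots,0,1)^T$. A feedback $g(t,x)$ is given. We often omit the argument $t$.

**Assumption 1.** The functions $a,b,g$ are globally Lipschitz, $a$ is bounded, and $|g|\le u_{\max}$. □

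The assumption is global because the estimate leaves the safe set during peaking. For safety questions, locally Lipschitz data can be cut off away from the safe set, provided the observer uses the cut-off functions.

Let $f=Ax+B[b+ag]$, and let $\phi_t$ be its flow from time $0$ to time $t$.

Write $\partial_n=\partial/\partial x_n$, and let $\operatorname{osc}_r(t,x)$ be the essential oscillation of $\partial_ng(t,\cdot)$ on the open ball of radius $r$ about $x$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ with $\omega(0)=0$.

**Assumption 2.** The gradients of $a$ and $b$ are Lipschitz, and one of the following holds uniformly in $t$.

(a) For some $M,\theta>0$, we have $\int_{|x|\le R}\operatorname{osc}_r(t,x)\,dx\le MR^nr^\theta$ for all $R\ge1$ and $r>0$.

(b) The function $\partial_ng(t,\cdot)$ has a modulus of continuity $\omega$ with
$$\int_0^1\omega(r)^2\ln(1/r)\,\frac{dr}{r}<\infty.\qquad\square\tag{2}$$

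Condition (2) follows from Dini's condition $\int_0^1\omega(r)\,dr/r<\infty$. It also holds for the non-Dini modulus $1/(\ln(1/r)\ln\ln(1/r))$, and it fails for $1/\ln(1/r)$. Substituting $u=\ln(1/r)$ and using monotonicity shows that it is equivalent to
$$\sum_{j\ge0}u_j^2\,\omega(e^{-u_j})^2<\infty,\qquad u_j=2^ju_0.\tag{3}$$
The sum is then bounded independently of $u_0>0$.

Case (a) covers the saturated linearising law of [1],
$$g=\operatorname{sat}\big((-b+Kx+v(t))/a\big),$$
for any $K$ and Lipschitz $v$, when $a\ge a_0>0$. Indeed, a smooth truncation beyond the saturation level gives $g=\operatorname{sat}(\gamma)$ with $\nabla\gamma$ bounded and Lipschitz. Then $\operatorname{osc}_r=O(r)$, except where $\gamma$ is within $O(r)$ of $\pm u_{\max}$, and there $\operatorname{osc}_r\le|\partial_n\gamma|+O(r)$. On a segment of length $\sqrt r$ parallel to $B$, either $\gamma$ is monotone or $\partial_n\gamma=O(\sqrt r)$. In both cases $\operatorname{osc}_r$ has integral $O(r)$ over the segment, so (a) holds with $\theta=1/2$.

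### B. High-Gain Observers

The controller is $u=g(t,\hat x)$, where
$$\dot{\hat x}=A\hat x+B[b(\hat x)+a(\hat x)u]+H(\epsilon)(y-\hat x_1),\qquad \hat x(0)=\hat x_0 .$$
Here $H_i=\alpha_i/\epsilon^i$, the polynomial $s^n+\alpha_1s^{n-1}+\dots+\alpha_n$ is Hurwitz, and $\hat x_0$ is fixed. We write $x(t)=F_t(x_0)$ for the resulting plant state.

Set $D=\operatorname{diag}(\epsilon^{n-1},\dots,\epsilon,1)$ and $x-\hat x=D\eta$. Then
$$\dot x=Ax+Bp(x,\eta),\qquad \dot\eta=\epsilon^{-1}\Lambda\eta+Bq(x,\eta),$$
where $\Lambda$ is a fixed Hurwitz matrix and
$$p=b(x)+a(x)g(\hat x),\qquad q=b(x)-b(\hat x)+[a(x)-a(\hat x)]g(\hat x).$$
Both functions are Lipschitz in $(x,\eta)$ uniformly in $\epsilon\le1$, and $q(x,0)=0$.

Fix $\sigma>0$ with $\|e^{\Lambda s}\|\le ce^{-4\sigma s}$. For small $\epsilon$, Gronwall's inequality gives
$$|\eta(t)|\le ce^{-3\sigma t/\epsilon}|\eta(0)|,\qquad|\eta(0)|\le\epsilon^{1-n}|x_0-\hat x_0|.\tag{4}$$

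Throughout, $\xi=\epsilon\ln(1/\epsilon)$ and $0<\epsilon\le\bar\epsilon$. The small constant $\bar\epsilon\le e^{-2}$ and the large constant $L$ depend only on $a,b,g$, the $\alpha_i$ and $\hat x_0$. Constants $c$ and $O(\cdot)$ are independent of $\epsilon$, of time and of summation indices. Once a bounded set of initial states has been fixed, they may depend on it.

### C. Infinite-Horizon Verification Under Output Feedback

**Definition 1.** For a compact set $\mathcal X$, the *safety-invariant sets* are
$$\Delta(\mathcal X)=\{x_0:\phi_t(x_0)\in\mathcal X\ \ \forall t\ge0\},\qquad\tilde\Delta_\epsilon(\mathcal X)=\{x_0:F_t(x_0)\in\mathcal X\ \ \forall t\ge0\}.\quad\square$$

The input constraint holds automatically, since $g$ is saturated. More general requirements are expressed through predicates $h_1,\dots,h_m:\mathbb R^n\to\mathbb R$.

**Assumption 3.** Each $\nabla h_i$ is bounded and Lipschitz. For some $M$, and all $R\ge1$, $r>0$ and $i\ne l$,
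$$\operatorname{vol}\{|x|\le R:|h_i|\le r\}\le MR^nr,\qquad\operatorname{vol}\{|x|\le R:|h_i|,|h_l|\le r\}\le MR^nr^2.\quad\square$$

Affine functions with distinct zero hyperplanes qualify. A compact set $\{h_1,\dots,h_m\ge0\}$ defined by predicates satisfying Assumption 3 is called *regular*.

**Definition 2.** Two trajectories are *equivalent* if their distance tends to zero and their signals $(\operatorname{sgn}h_i(x(t)))_{i\le m}$ agree up to an increasing homeomorphism of $[0,\infty)$. A *specification* is any set of trajectories closed under equivalence. □

This includes safety, reach-avoid, all untimed LTL properties of the predicates, and convergence to a set. For a specification, $\mathcal S$ and $\tilde{\mathcal S}_\epsilon$ denote the initial states that satisfy it under state and output feedback respectively. Non-measurable sets are given their outer measure.

**Problem 1.** Without any stability assumption, relate $\tilde\Delta_\epsilon$ to $\Delta$ and $\tilde{\mathcal S}_\epsilon$ to $\mathcal S$, and find the regularity of $g$ that this requires. □

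## III. Main Results

### A. Shadowing of State Feedback Trajectories

The factor $e^{LT}$ disappears if the state feedback trajectory may start from a slightly different point.

**Theorem 1.** Under Assumption 1, for each $\epsilon\le\bar\epsilon$ there is a homeomorphism $\Pi$ of $\mathbb R^n$, depending on $\epsilon$, such that for all $x_0$ and $t\ge0$,
$$|F_t(x_0)-\phi_t(\Pi x_0)|\le c\min\Big\{\xi(1+|x_0|)^{1/2},\ \epsilon^{1-n}e^{-3\sigma t/\epsilon}(1+|x_0|)\Big\}.\quad\square\tag{5}$$

In particular, for any compact $\mathcal X$,
$$\Pi^{-1}\Delta(\mathcal X-c\xi)\subset\tilde\Delta_\epsilon(\mathcal X)\subset\Pi^{-1}\Delta(\mathcal X+c\xi),\tag{6}$$
where $\mathcal X\mp c\xi$ is $\mathcal X$ shrunk or enlarged by the distance $c\xi$.

The proof uses a comparison of two output feedback solutions with the same $\hat x_0$. Let $(\delta x,\delta\eta)$ be their difference, and let $\zeta=D^{-1}\delta x$.

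**Lemma 1.** Under Assumption 1, for $0\le s\le t$,
$$|\delta x(t)|+|\delta\eta(t)|\le c\epsilon^{1-n}e^{Lt}|\delta x(0)|,\tag{7}$$
$$|\zeta(s)|+|\delta\eta(s)|\le ce^{2\sigma(t-s)/\epsilon}|\zeta(t)|.\tag{8}$$
If $\nabla a$ and $\nabla b$ are Lipschitz, then also
$$|\delta\eta(t)|\le c(1+|\eta(0)|)e^{-\sigma t/\epsilon}|\zeta(t)|,\tag{9}$$
where $\eta$ belongs to either solution. □

*Proof.* Bound (7) is Gronwall's inequality, since $e^{\Lambda s}$ is bounded.

For (8), note that
$$\dot\zeta=\epsilon^{-1}A\zeta+B\,\delta p,\qquad\delta\eta(0)=\zeta(0),\qquad|\delta p|+|\delta q|\le c(|\zeta|+|\delta\eta|).$$
As $A$ is nilpotent, $\|e^{-As}\|\le ce^{\sigma s}$ for $s\ge0$. Let
$$N=\max_{s\le t}e^{2\sigma s/\epsilon}(|\zeta(s)|+|\delta\eta(s)|).$$
Variation of constants, backwards from $t$ for $\zeta$ and forwards from $0$ for $\delta\eta$, gives
$$e^{2\sigma s/\epsilon}|\zeta(s)|\le ce^{2\sigma t/\epsilon}|\zeta(t)|+c\epsilon N,\qquad e^{2\sigma s/\epsilon}|\delta\eta(s)|\le c|\zeta(0)|+c\epsilon N.$$
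Insert the first bound at $s=0$ into the second, add, and absorb $c\epsilon N$. This proves (8).

If $\nabla a,\nabla b$ are Lipschitz, then $q(\cdot,\eta)$ has Lipschitz constant $c|\eta|$. Gronwall's inequality therefore gives
$$|\delta\eta(t)|\le ce^{-3\sigma t/\epsilon}|\zeta(0)|+c\int_0^te^{-3\sigma(t-s)/\epsilon}|\eta(s)||\zeta(s)|\,ds .$$
Substituting (4) and (8) yields (9). ∎

*Proof of Theorem 1.* We have $\dot x=f(x)+Bd(t)$, where $|d|\le c\min\{1,|\eta|\}\le c|\eta|^\gamma$ for any $\gamma\in(0,1]$. Put $\Pi_t=\phi_t^{-1}\circ F_t$. For $1/\ln(1/\epsilon)\le\gamma\le1$ and $s\le t$, Gronwall's inequality backwards from $t$ gives
$$|F_s(x_0)-\phi_s(\Pi_tx_0)|\le\int_s^te^{L(\tau-s)}|d(\tau)|\,d\tau\le\frac{c\epsilon}{\gamma}\Big(|\eta(0)|e^{-3\sigma s/\epsilon}\Big)^\gamma.\tag{10}$$
The distance $|\Pi_sx_0-\Pi_tx_0|$ is at most $e^{Ls}$ times this bound. Hence $\Pi_t$ converges locally uniformly to a continuous map $\Pi=\Pi_\infty$, which also satisfies (10). The choices $\gamma=1/\ln(1/\epsilon)$ and $\gamma=1$ give (5).

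If $\Pi x_0=\Pi x_0'$, then $\zeta(t)$ decays like $e^{-3\sigma t/\epsilon}$. Letting $t\to\infty$ in (8) with $s=0$ gives $x_0=x_0'$. By (5) at $t=0$, the map $\Pi$ is also proper. Its image is therefore closed, and it is an open map by invariance of domain. Thus it is a homeomorphism of $\mathbb R^n$. ∎

### B. Preservation of Volume

A homeomorphism close to the identity can send a null set onto a set of positive volume. So (6) alone does not give the size of $\tilde\Delta_\epsilon$.

**Theorem 2.** Under Assumptions 1 and 2:

1. For each $\epsilon\le\bar\epsilon$, preimages of null sets under $\Pi$ are null.
2. If a probability measure $\mu$ has a Lipschitz density of compact support, then
$$\sup_{S\ \mathrm{Borel}}|\mu(\Pi^{-1}S)-\mu(S)|\le c_\mu\,\xi .$$
For an arbitrary density, the supremum tends to zero as $\epsilon\to0$. □

Part 1 is an almost global separation principle. If almost every state feedback trajectory converges to a given set, then so does almost every output feedback trajectory. No hyperbolicity is needed, and one value of $\epsilon$ serves all of $\mathbb R^n$.

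*Proof.* Let $V(S)=\operatorname{vol}(\Pi S)$, and fix $\mathcal K=[-R,R)^n$ with $R$ a positive integer. We construct $G\ge0$, finite almost everywhere for each $\epsilon\le\bar\epsilon$, such that
$$V(S)\ge\int_Se^{-G}\,dx\quad(S\subset\mathcal K\text{ Borel}),\qquad\int_{\mathcal K}G\,dx=O(\xi)\quad(\epsilon\to0).\tag{11}$$

This implies Part 1. If $\mu$ has Lipschitz density $\rho$ supported in $\mathcal K$, then (5) and (11) give
$$\mu(\Pi S)\ge\int_{S\cap\mathcal K}\rho(\Pi x)e^{-G}\,dx\ge\mu(S)-c\xi$$
for every Borel $S$. Taking complements gives the reverse bound, since $\Pi$ is a bijection. General densities follow by approximation in $L^1$. It remains to prove (11).

*Step 1: the divergence is bounded during peaking.* By (7) and (8), $F_t$ is bi-Lipschitz, and hence a homeomorphism of $\mathbb R^n$. We can therefore write $\eta(t)=E_t(x(t))$. By (8) with $s=t$,
$$|E_t(x)-E_t(x')|\le c|D^{-1}(x-x')|.$$
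Thus $F_t$ is the flow of the field $\tilde f=Ax+Bp(x,E_t(x))$, which is continuous and Lipschitz in $x$.

The divergence of $\tilde f$ involves only $\partial_n$, and $D^{-1}B=B$ gives $|\partial_nE_t|\le c$. Hence $|\operatorname{div}\tilde f|\le L$ and $|\operatorname{div}f|\le L$, independently of $\epsilon$.

For a Lipschitz field, the Jacobian of the flow equals almost everywhere the exponential of the integrated divergence (Liouville's formula). So the Jacobians of $F_t$ and $\phi_t$ lie in $[e^{-Lt},e^{Lt}]$, and the Jacobian $J_t$ of $\Pi_t$ satisfies
$$\ln J_t(x_0)=\int_0^t\big[\operatorname{div}\tilde f(F_sx_0)-\operatorname{div}f(\phi_s\Pi_tx_0)\big]\,ds.\tag{12}$$

Put $r(s)=\epsilon^{2-2n}e^{-\sigma s/\epsilon}$ and $t_\epsilon=2n\xi/\sigma$, so that $r(t_\epsilon)=\epsilon^2$. By (4), (9) and (10), for $x_0\in\mathcal K$ and $s\le t\le\infty$,
$$|\eta(s)|+|\partial_nE_s(F_sx_0)|+|F_sx_0-\phi_s\Pi_tx_0|\le c\,r(s).\tag{13}$$

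*Step 2: case (a).* Difference quotients of $g$ in the direction $B$, taken within a ball, lie between the essential infimum and supremum of $\partial_ng$ on that ball. By (13), the integrand in (12) is therefore bounded in absolute value by $c[r(s)+\operatorname{osc}_{cr(s)}(s,F_sx_0)]$. Consequently, for every $t$,
$$|\ln J_t|\le G:=2Lt_\epsilon+c\int_{t_\epsilon}^\infty\big[r(s)+\operatorname{osc}_{cr(s)}(s,F_sx_0)\big]\,ds .$$
Since $|F_sx_0|\le ce^{Ls}$, a change of variables gives
$$\int_{\mathcal K}G\,dx\le c\xi+c\int_{t_\epsilon}^\infty e^{(n+1)Ls}r(s)^\theta\,ds=O(\xi),$$
provided $2(n+1)L\bar\epsilon\le\theta\sigma$.

For compact $S$, the set $\Pi_tS$ eventually lies in any neighbourhood of $\Pi S$. Hence $V(S)\ge\limsup_t\int_SJ_t\ge\int_Se^{-G}$. Inner regularity gives (11).

*Step 3: case (b).* An absolute bound on the integrand of (12) would require Dini's condition, so we use cancellation between scales. Replacing $\omega(r)$ by $\omega(r)+r$, the bounded function
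$$k(x,\hat x)=\partial_nb(x)+\partial_na(x)g(\hat x)+a(x)\partial_ng(\hat x)$$
has modulus $c\omega$, and $\operatorname{div}f(x)=k(x,x)$.

Let $\ell_0$ be the largest power of $1/2$ not exceeding $\epsilon^{4n}$, and set
$$\ell_{j+1}=\ell_j^2,\qquad T_j=3\sigma^{-1}\epsilon\ln(1/\ell_j),\qquad\nu_j=T_j\,\omega(\sqrt{\ell_j})+\ell_j .$$
Then $T_0=O(\xi)$, $T_{j+1}=2T_j$ and $\nu_{j+1}\le2\nu_j$. By (3), $\sum\nu_j^2=O(\epsilon^2)$. If $48L\bar\epsilon\le\sigma$, we also have
$$r(T_j)\le\ell_j^{5/2},\qquad\epsilon^{-n}\le\ell_j^{-1/4},\qquad e^{4LT_j}\le\ell_j^{-1/4}.\tag{14}$$

Define functions of $x_0\in\mathcal K$ by
$$Y_j=\int_0^{T_j}\big[k(x(s),\hat x(s))-\operatorname{div}f(\phi_s\Pi_{T_j}x_0)\big]\,ds,$$
$$Z=\int_0^\infty\big[\operatorname{div}\tilde f(x(s))-k(x(s),\hat x(s))\big]\,ds .$$
The last integrand is $O(|\partial_nE_s|)=O(\min\{1,r(s)\})$. Therefore
$$|Z|+|Y_0|=O(\xi),\qquad\ln J_{T_j}=Y_j+Z+O(\ell_j).$$

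Partition $\mathcal K$ into half-open dyadic cubes $Q$ of side $\ell_j$. We need three estimates.

First, $Y_j$ varies by $O(\nu_j)$ on each $Q$. Indeed, by (7) and (14), for $s\le T_j$ the points $x(s)$, $\hat x(s)$ and $\phi_s\Pi_{T_j}x_0$ vary by at most $c\epsilon^{-n}e^{2LT_j}\ell_j\le c\sqrt{\ell_j}$.

Second, $|Y_{j+1}-Y_j|=O(\nu_j)$. On $[T_j,T_{j+1}]$, the three points in the integrand of $Y_{j+1}$ are within $cr(T_j)$ of each other, by (13). On $[0,T_j]$, the points $\phi_s\Pi_{T_j}x_0$ and $\phi_s\Pi_{T_{j+1}}x_0$ are within $ce^{LT_j}r(T_j)$, by (13) at time $T_j$ and Gronwall's inequality.

Third,
$$V(Q)=(1+O(\ell_j))\int_QJ_{T_j}\,dx.\tag{15}$$
To see this, let $\Psi=\Pi_{T_j}^{-1}\circ\Pi=F_{T_j}^{-1}\circ\phi_{T_j}\circ\Pi$. By (5) and (8),
$$|\Psi x-x|\le cr(T_j)(1+|x|)\qquad\text{on }\mathbb R^n.$$
So $\Psi$ and $\Psi^{-1}$ move points of $\mathcal K$ by $O(\ell_j^{5/2})$, and $\Psi Q$ differs from $Q$ only within that distance of $\partial Q$. Now $V(Q)=\int_{\Psi Q}J_{T_j}$ and $|\ln J_{T_j}|\le2LT_j$. The relative error in (15) is thus $O(e^{4LT_j}\ell_j^{3/2})=O(\ell_j)$.

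Let $d\mathfrak m=e^Zdx$, and define $M_j=V(Q)/\mathfrak m(Q)$ on each cube of side $\ell_j$. This is a positive $\mathfrak m$-martingale. The first and third estimates give
$$\ln M_j=Y_j+O(\nu_j).\tag{16}$$
This holds for all $j\ge0$ when $\epsilon$ is small in terms of $\mathcal K$, and for all large $j$ whenever $\epsilon\le\bar\epsilon$.

By the second estimate, the martingale differences $X_j=M_{j+1}/M_j-1$ satisfy
$$|X_j|=O(\nu_j),\qquad\ln M_{j+1}-\ln M_j=X_j+O(\nu_j^2).$$
Since $\sum\nu_j^2<\infty$, the series $\sum X_j$ converges almost everywhere and in $L^2(\mathfrak m)$. Thus $M_j\to M_\infty\in(0,\infty)$ almost everywhere. For small $\epsilon$, orthogonality and (16) at $j=0$ give $\|\ln M_\infty\|_{L^2(\mathfrak m)}=O(\xi)$.

The limit of the ratios $V(Q)/\mathfrak m(Q)$ along refining partitions that generate the Borel sets is the density of the absolutely continuous part of $V$ [16, Sec. 4.3]. Hence $V\ge M_\infty\mathfrak m$, and (11) holds with $G=|Z|+|\ln M_\infty|$. ∎

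### C. Recovery of Safety and Temporal Specifications

By (6) and Theorem 2, every compact $\mathcal X$ satisfies
$$\operatorname{vol}\tilde\Delta_\epsilon(\mathcal X)\ge\operatorname{vol}\Delta(\mathcal X-c\xi)-c\xi .$$
For regular sets no shrinking is needed, and one constant serves all specifications.

**Theorem 3.** Let Assumptions 1–3 hold, and let the probability measure $\mu$ have a Lipschitz density of compact support. There is a constant $c$ such that every specification satisfies
$$|\mu(\tilde{\mathcal S}_\epsilon)-\mu(\mathcal S)|\le c\,\epsilon\ln(1/\epsilon).$$
If $\mathcal S$ is Borel, then also $\mu(\tilde{\mathcal S}_\epsilon\mathbin{\triangle}\mathcal S)\to0$ as $\epsilon\to0$. In particular, for a regular compact safe set,
$$|\operatorname{vol}\tilde\Delta_\epsilon-\operatorname{vol}\Delta|\le c\,\epsilon\ln(1/\epsilon),\qquad\operatorname{vol}(\tilde\Delta_\epsilon\mathbin{\triangle}\Delta)\to0.\quad\square$$

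*Proof.* We may take $\epsilon$ small. Let $\mathcal K$ be a cube containing the support of $\mu$. For $z\in\mathcal K$, put
$$\bar h_i(t)=h_i(\phi_tz),\qquad\tilde h_i(t)=h_i(F_t\Pi^{-1}z).$$
By (5), $\Pi^{-1}\mathcal K$ is bounded uniformly in $\epsilon$.

Let $I_j=[t_\epsilon+j,t_\epsilon+j+1]$ and $r_j=\epsilon^2e^{-\sigma j/\epsilon}$. Trajectories grow at most exponentially, so by (4) and (5) the functions $\bar h_i,\tilde h_i$ and their first derivatives differ on $I_j$ by at most $\rho_j=c^{j+1}r_j$. On $I_j\cup I_{j+1}$, the derivative $\bar h_i'$ is bounded and Lipschitz with constant $c^{j+1}$.

Let $\mathcal N$ consist of those $z\in\mathcal K$ for which one of the following occurs.

1. $|h_i(z)|\le c_1\xi$ for some $i$, where $c_1$ is a large constant.
2. $|\bar h_i(t)|,|\bar h_i'(t)|\le2\rho_j$ for some $i,j$ and $t\in I_j$.
3. $|\bar h_i(t)|,|\bar h_l(t)|\le\rho_j$ for some $i\ne l$, some $j$ and $t\in I_j$.

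The first event has volume $O(\xi)$.

In the second, $|\bar h_i|\le c^{j+1}r_j$ throughout $[t,t+\sqrt{r_j}]$. At any fixed time in $I_j\cup I_{j+1}$, this inequality holds on a set of $z$ of volume at most $c^{j+1}r_j$, by Assumption 3 and the Jacobian bound for $\phi_t$. By Fubini's theorem, the event has volume at most $c^{j+1}\sqrt{r_j}$ for each $j$.

In the third, both functions are at most $c^{j+1}r_j$ in absolute value on $[t,t+r_j]$. The same argument gives volume at most $c^{j+1}r_j^2/r_j$. Summing over $j$ yields $\operatorname{vol}\mathcal N=O(\xi)$.

Take $z\in\mathcal K\setminus\mathcal N$, and set $h_i^\vartheta=\bar h_i+\vartheta(\tilde h_i-\bar h_i)$ for $\vartheta\in[0,1]$. These functions have no zeros on $[0,t_\epsilon]$, where both trajectories stay within $O(\xi)$ of $z$. No two of them vanish simultaneously. At a zero in $I_j$,
$$|\partial_th_i^\vartheta|>\rho_j\ge|\partial_\vartheta h_i^\vartheta|.$$
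By the implicit function theorem, every zero is simple and moves at speed at most one as $\vartheta$ varies. Zeros therefore cannot appear, disappear, escape to infinity or change order. Together with (5), this shows that the two trajectories are equivalent.

Hence $\tilde{\mathcal S}_\epsilon$ and $\Pi^{-1}\mathcal S$ agree outside $\Pi^{-1}(\mathcal N\cup\mathcal K^c)$. By Theorem 2, this set has $\mu$-measure $O(\xi)$, and $\mu(\Pi^{-1}\mathcal S)=\mu(\mathcal S)+O(\xi)$. The latter bound passes to outer measure because $\Pi$ is a homeomorphism.

For Borel $\mathcal S$, apply Theorem 2 to $\mu$ conditioned on $\mathcal S$ and on $\mathcal S^c$, ignoring either set if it is null. This gives $\mu(\mathcal S\mathbin{\triangle}\Pi^{-1}\mathcal S)\to0$. For safety, choose a density that is constant and positive on the safe set. ∎

### D. Sharpness of the Regularity Condition

When (2) fails, recovery can fail completely. We use the double integrator and observer gains of [1], namely $n=2$, $a=1$, $b=0$ and $\alpha_1=\alpha_2=4$, with $\hat x_0=0$.

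Put $\lambda=2/\epsilon$ and $\kappa=\lambda x_1(0)-x_2(0)$. For any input, the error $e=x-\hat x$ is
$$e_1=e^{-\lambda t}(x_1(0)-\kappa t),\qquad e_2=e^{-\lambda t}(x_2(0)-\lambda\kappa t).\tag{17}$$

**Theorem 4.** Let $\omega$ be a modulus violating (2), and let $0<\delta<1$. For this system there are a time-invariant $C^1$ feedback satisfying Assumption 1, whose gradient has modulus $c\omega$, and a regular compact set $\mathcal X$, such that
$$\operatorname{vol}\Delta\ge(1-\delta)\operatorname{vol}\mathcal X>0,\qquad\operatorname{vol}\tilde\Delta_\epsilon=0\ \text{ for all small }\epsilon.\quad\square$$

The feedback brakes the plant while steering its rest position into a null set, through corrections on ever finer scales. The estimation error averages out the late corrections.

*Proof. Step 1: the feedback.* Use the coordinates $w=x_1+x_2$ and $x_2$, with partial derivatives denoted by subscripts $w$ and $2$. Let $s_j=2^{-2^j}$. By (3), $\sum(2^j\omega(s_j))^2=\infty$. Letting $d_j/2^j$ tend to zero slowly enough, choose $d_j\ge1$ with
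$$d_j=o(2^j),\qquad\sum\nu_j^2=\infty,\qquad\text{where now }\nu_j=\min\{1,d_j\omega(s_j)\}.$$

Put $\tau_j=d_1+\dots+d_{j-1}$, and call $\{\tau_j\le\ln(1/x_2)\le\tau_{j+1}\}$ the $j$th *strip*. Take a smooth $\beta\ge0$ with integral one and support in $(0,1)$. For $x_2>0$ define
$$\psi=-\sum_{j\ge j_0}\frac{\nu_j}{d_j}\,\beta\Big(\frac{\ln(1/x_2)-\tau_j}{d_j}\Big)\,\frac{s_j}{2\pi}\sin\frac{2\pi w}{s_j},$$
and set $\psi=0$ for $x_2\le0$.

Since $\tau_{j+1}=o(2^j)$, we have $s_j=O(x_2^N)$ on the $j$th strip for every $N$. Thus
$$\psi,\ \psi_2=O(|x_2|^N)\qquad\text{for every }N.\tag{18}$$
The $j$th term has first derivatives $O(\omega(s_j))$ and second derivatives $O(\omega(s_j)/s_j)$. Concavity gives $\omega(s_j)\min\{1,r/s_j\}\le\omega(r)$. As the supports are disjoint, $\psi$ is $C^1$, with a bounded gradient of modulus $c\omega$.

Choose $j_0$ so that $|\psi|\le|x_2|/2$, and so that $s_j\le x_2\le\delta/2$ on the $j$th strip for all $j\ge j_0$. Let $\operatorname{ssat}$ be a smooth nondecreasing function that is the identity on $[-2,2]$, is bounded by $3$ in absolute value, and has compactly supported derivative. Set
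$$g=-\operatorname{ssat}(x_2)+\psi.$$

*Step 2: state feedback.* For $0<x_2\le2$ we have $\dot w=\psi$ and $\dot x_2=-x_2+\psi$. So $x_2$ decreases to zero through the strips. With $\tau=\ln(1/x_2)$,
$$dw/d\tau=\psi/(1-e^\tau\psi).$$
Crossing strip $j$ therefore maps $w$ to $s_j\varphi_j(w/s_j)$. Here $\varphi_j$ is a diffeomorphism that fixes the integers and commutes with integer shifts. It is within $O(\sqrt{s_j})$, in $C^2$, of the time-$\nu_j$ map of $\dot y=-\sin(2\pi y)/2\pi$.

The time-$\nu$ map $\varphi$ of this equation has $\varphi'=1-\nu\cos2\pi y+O(\nu^2)$, and is not the identity for $0<\nu\le1$. Also
$$\int_0^1\sqrt{\varphi'}=1-\tfrac12\int_0^1(\sqrt{\varphi'}-1)^2 .$$
Hence, for some $c_0>0$,
$$\int_0^1\sqrt{\varphi_j'}\le1-c_0\nu_j^2+O(\sqrt{s_j}).$$

Let $\Phi_j:[2,3]\to[2,3]$ be the map across strips $j_0,\dots,j$. Put
$$\varrho_j=(\Phi_j^{-1})',\qquad\Gamma_j=\int_2^3\sqrt{\Phi_j'}=\int_2^3\sqrt{\varrho_j}.$$
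By the chain rule, $\ln\varrho_j$ has Lipschitz constant at most $c^j/s_j$. It thus varies by at most $c^js_j$ on each cell of the grid $s_{j+1}\mathbb Z$. It follows that
$$\Gamma_{j+1}=\int_2^3\sqrt{\varphi_{j+1}'(w/s_{j+1})\,\varrho_j(w)}\,dw\le e^{c^js_j}\big(1-c_0\nu_{j+1}^2+O(s_j)\big)\Gamma_j,$$
and so $\Gamma_j\to0$. Strips after the $j$th preserve each closed cell of $s_{j+1}\mathbb Z$, so $\Phi_j$ converges uniformly to a continuous map $\Phi$.

Given $\gamma>0$, take $j$ with $\Gamma_j\le\gamma^{3/2}$ and $c^js_j\le1$. The compact set $W_\gamma=\{\Phi_j'\le\gamma\}$ has length at least $1-\gamma$. On cells meeting $\Phi_j(W_\gamma)$ we have $\varrho_j\ge1/(3\gamma)$. These cells have total length at most $3\gamma$, and they contain $\Phi(W_\gamma)$.

Intersect such sets along a sequence of values of $\gamma$ with sum $\delta/2$. This gives a compact set $W$ of length at least $1-\delta/2$ for which $\mathcal C=\Phi(W)$ is compact and null.

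Choose a smooth $\chi$ with zero set $\mathcal C$, with $0\le\chi\le\delta/2$ and $|\chi'|,|\chi''|\le1$. The set
$$\mathcal X=\{2\le w\le3,\ \chi(w)\le x_2\le1\}$$
is regular and has volume at most one.

A trajectory with $w(0)\in W$ and $\delta/2\le x_2(0)\le1$ has $w(\infty)\in\mathcal C$. In strip $j$ it satisfies
$$\chi(w)\le|w-w(\infty)|\le s_j\le x_2 ,$$
and the same holds with $j=j_0$ before the first strip. So $\operatorname{vol}\Delta\ge(1-\delta/2)^2\ge1-\delta$.

*Step 3: output feedback.* Fix a small $\epsilon$, on which constants may now depend. Let $x_0$ range over
$$U=\{1/2<x_1<4,\ |x_2|<3/2\}\supset\mathcal X.$$
Theorem 1 and (4) give $|\hat x_2(t)|\le2e^{-t/2}$ for $t\ge1$. For such $t$, the variable $\hat w=\hat x_1+\hat x_2$ satisfies
$$\dot{\hat w}=\psi(\hat x)+\Upsilon,\qquad\Upsilon=(2\lambda+\lambda^2)e_1 .$$
By (17), $|\Upsilon|\ge e^{-\lambda t}$ and $|\dot\Upsilon/\Upsilon|\le2\lambda$. By (18), $\psi(\hat x)$ and $\psi_2(\hat x)$ decay faster than any exponential. Along $\hat x$,
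$$\psi_w=\frac{d}{dt}\Big(\frac{\psi}{\Upsilon}\Big)+\frac{\psi\dot\Upsilon}{\Upsilon^2}-\frac{\psi_w\psi+\psi_2\dot{\hat x}_2}{\Upsilon}.$$
Therefore, uniformly on $U$ and for $T'\ge T\ge1$,
$$\int_T^{T'}\psi_w(\hat x(t))\,dt=O(e^{-T}).\tag{19}$$

Derivatives with respect to $x_0$ obey
$$\tfrac{d}{dt}\delta\hat w=\psi_w\,\delta\hat w+\psi_2\,\delta\hat x_2+\delta\Upsilon .$$
Variations grow at most exponentially, and $\delta e$ solves a stable linear equation. By (18), (19) and variation of constants, $\hat w(t)$ and its gradient converge uniformly on $U$. So the rest position $w_\infty(x_0)=\lim w(t)$ is a $C^1$ function.

It has no critical point. Indeed, $F_T$ is a $C^1$ diffeomorphism, so at any $x_0$ we can choose the variation with $\delta x(T)=(1,0)$. By (9), $\delta e(T)\to0$ as $T\to\infty$. Variation of constants from time $T$ then gives $\delta w_\infty=1+o(1)$.

A safe trajectory has $\chi(w)\le x_2\to0$, so $\tilde\Delta_\epsilon\subset w_\infty^{-1}(\mathcal C)$. The preimage of a null set under a $C^1$ function without critical points is null. ∎

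The safe trajectories in this construction approach $\partial\mathcal X$ asymptotically. That alone does not cause the loss, since Theorem 3 applies to the same set $\mathcal X$ for every feedback satisfying Assumptions 1 and 2.

## IV. Examples

The first two examples use the system of Section III-D and the set $\mathcal X=\{2\le x_1+x_2\le3,\ |x_2|\le1\}$.

*The rate is sharp.* For $g=-\operatorname{ssat}(x_2)$ we have $\Delta=\mathcal X$. When $1\le\lambda t\le\frac12\ln\lambda$, formula (17) gives $-e_2\ge(\lambda-2)/\sqrt\lambda$. For large $\lambda$ this forces $u\le-2$, while $|u|\le3$ at earlier times. Thus $x_2$ drops by at least $(\ln\lambda-5)/\lambda$, and every initial state closer than this to the edge $x_2=-1$ is unsafe. Hence
$$\operatorname{vol}\Delta-\operatorname{vol}\tilde\Delta_\epsilon\ge\big(\tfrac12-o(1)\big)\,\epsilon\ln(1/\epsilon).$$

*The map $\Pi$ cannot be omitted from (6).* For $g=\operatorname{ssat}(x_2)$, the set $\Delta$ is the segment of equilibria $x_2=0$. From any of its points, (17) gives $e_2<0$ for $t>0$. Then $\dot x_2=\operatorname{ssat}(x_2-e_2)$ makes $x_2$ positive and drives it out of $\mathcal X$. So $\Delta\cap\tilde\Delta_\epsilon=\emptyset$ for every $\epsilon$.

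*A nowhere dense invariant set is recovered.* Take the triple integrator, with $w=x_1+x_3$ and $\mathcal X=\{|w|\le1,\ x_2^2+x_3^2\le1\}$. Let $\mathcal C\subset[-1,1]$ be a Cantor set of positive length containing $\pm1$, and let $\chi\ge0$ be smooth with zero set $\mathcal C$. Choose a smooth compactly supported $g$ equal to $-x_2+\chi(w)x_3$ on $\mathcal X$. Then
$$\dot w=\chi(w)\dot x_2,\qquad\tfrac{d}{dt}(x_2^2+x_3^2)=2\chi(w)x_3^2 .$$

States with $w\in\mathcal C$ lie on safe circles. In a gap of $\mathcal C$, the quantity $\int^wds/\chi(s)-x_2$ is conserved, so $\chi(w)$ stays bounded away from zero along a safe trajectory. LaSalle's principle then leaves only the equilibria $x_2=x_3=0$.

Thus $\Delta$ has positive volume and empty interior: every safe initial state becomes unsafe under some arbitrarily small displacement. Nevertheless, by Theorem 3, the fraction of $\Delta$ that stays safe forever under output feedback tends to one.

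## V. Conclusions

Under Assumptions 1–3, a high-gain observer recovers safe volume and the probability of every untimed specification over an infinite horizon, with no stability hypothesis. The error is $O(\epsilon\ln(1/\epsilon))$, and this order is attained. Among classes of $C^1$ feedback defined by a concave modulus, condition (2) is necessary and sufficient for recovery throughout the class. In particular, the Lipschitz continuity that suffices on finite horizons is not enough.

These guarantees concern sets of initial states, and they rely on an exact model and a noise-free output. For example, take $u=-\hat x_1$ for the double integrator and omit $u$ from the observer. The characteristic polynomial becomes $s^2(s+\lambda)^2+2\lambda s+\lambda^2$, which is unstable for every $\lambda>0$ by Routh's test, although all state feedback trajectories are bounded. It remains open how long the bounds persist under small model errors, and whether they extend to discontinuous feedback.

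## References

[1] K. Lesser and A. Abate, "Safety verification of output feedback controllers for nonlinear systems," arXiv:1603.06627, 2016.

[2] F. Esfandiari and H. K. Khalil, "Output feedback stabilization of fully linearizable systems," *Int. J. Control*, vol. 56, 1992.

[3] A. N. Atassi and H. K. Khalil, "A separation principle for the stabilization of a class of nonlinear systems," *IEEE Trans. Automat. Control*, vol. 44, 1999.

[4] A. N. Atassi and H. K. Khalil, "A separation principle for the control of a class of nonlinear systems," *IEEE Trans. Automat. Control*, vol. 46, 2001.

[5] D. R. Agrawal and D. Panagou, "Safe and robust observer-controller synthesis using control barrier functions," arXiv:2211.14364, 2022.

[6] D. E. J. van Wijk, T. G. Molnar, S. Coogan, M. Majji, A. D. Ames and J. W. Burdick, "Output feedback backup control barrier functions: Safety guarantees under input bounds and state estimation error," arXiv:2604.19893, 2026.

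[7] A. Gokhale, A. V. Proskurnikov, Y. Kawano and F. Bullo, "A nonlinear separation principle via contraction theory: Applications to neural networks, control, and learning," arXiv:2604.15238, 2026.

[8] J. Welde, M. D. Kvalheim and V. Kumar, "A compositional approach to certifying the almost global asymptotic stability of cascade systems," arXiv:2303.15535, 2023.

[9] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, 1979.

[10] D. V. Anosov and Ya. G. Sinai, "Some smooth ergodic systems," *Russian Math. Surveys*, vol. 22, 1967.

[11] C. Robinson and L.-S. Young, "Nonabsolutely continuous foliations for an Anosov diffeomorphism," *Invent. Math.*, vol. 61, 1980.

[12] N. Ding, S. Gan and Y. Tong, "SRB measures for $C^{1+\mathrm{Dini}}$ diffeomorphisms," arXiv:2607.13530, 2026.

[13] O. Jenkinson and H. Zhao, "Sharpness of the Dini condition in Livšic's theorem and the Mañé lemma," arXiv:2611.38520, 2026.

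[14] S. Kakutani, "On equivalence of infinite product measures," *Ann. of Math.*, vol. 49, 1948.

[15] L. Carleson, "On mappings, conformal at the boundary," *J. Analyse Math.*, vol. 19, 1967.

[16] R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, 2019.
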